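# A near-quadratic lower bound for multi-hop students in the graph model of synthetic continued pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic continued pretraining expands a small corpus into a large one that spells out its consequences. In the graph model of Yang et al. (2024), the EntiGraph algorithm needs about $V^2$ rounds to teach the consequences of $O(V)$ facts about $V$ entities. Their student only memorizes, so one might hope that a student who chains facts at test time needs far less data. We show that, on worst-case corpora, limited reasoning does not improve the exponent.

For every $\varepsilon\in(0,1)$, we construct a source graph of maximum degree three in which a $1/4-o(1)$ fraction of all ordered entity pairs are deducible. After learning any $o(V^{2-\varepsilon})$ true relations between its entities, a student who chains up to $V^{\delta}$ relations, with $\delta=\varepsilon^3/10^4$, still has accuracy $o(1)$. The shortfall $1/4$ is the largest possible once the budget is superlinear and two steps are allowed. In graph terms, this strengthens Hesse's shortcut lower bound from one pair that stays far apart to almost all reachable pairs. A companion bound covers arbitrary synthetic documents, provided that each depends on few source facts.

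## 1 Introduction

Yang et al. (2024) teach a language model a 1.3M-token corpus by expanding it into 455M synthetic tokens. Their algorithm, EntiGraph, selects entities and asks a generator how they are related. To explain why this helps, they model the corpus as a sparse random digraph on $V$ entities and measure accuracy by the fraction of entity pairs whose relation has been learned. Their Theorem 1 places the number of rounds needed for constant accuracy between order $V^2/\log V$ and order $V^2$. The synthetic corpus is therefore roughly the square of the source in size.

How much of this cost is necessary? A student who only memorizes must see every relation that it learns. But consider a student of mathematics who memorizes implications between statements and can combine a few of them during an exam. A good teacher would give this student a short list of useful lemmas.

On the random graph of Yang et al., this works very well. With high probability, all but $o(V^2)$ deducible pairs can be routed through any one vertex of the giant strongly connected component (Karp, 1990). Teaching the at most $2V$ relations involving that vertex brings a two-step student to the final plateau.

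We ask whether a polynomial saving is available on every corpus. Hesse (2003) showed that $V^{2-\varepsilon}$ added relations may leave *some* pair many steps apart. This gives no constant loss in accuracy, because the pairs that his argument controls are a polynomially small fraction of all pairs. A lower bound on accuracy needs a corpus on which the *typical* question is hard.

We construct such a corpus. Our contributions are the following.

- **A lower bound on accuracy.** On a graph of maximum degree three, any $o(V^{2-\varepsilon})$ true synthetic relations leave a $V^\delta$-step student at accuracy $o(1)$, although the plateau is $1/4-o(1)$ (Theorem 1). Thus the exponent $2$ in EntiGraph's round count is optimal in the worst case among algorithms that describe one path per round, even for such students.
- **An extension to arbitrary documents.** Suppose that source facts carry random bits and questions ask for parities along paths. With $o(V^{2-3\varepsilon})$ documents, each depending on at most $V^\varepsilon$ preselected facts, any student who consults at most $V^\delta$ documents stays near chance (Theorem 2).
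- **The exact worst-case shortfall.** For budgets between $\omega(V)$ and $o(V^{2-\varepsilon})$, and between $2$ and $V^\delta$ steps, the worst-case gap to the plateau tends to exactly $1/4$ (Corollary 1).

### 1.1 Related work

**Synthetic continued pretraining.** Our setting is the toy model of Yang et al. (2024, §6), with an arbitrary source graph and a stronger student. Later work selects entities along graph paths (*Synthesize-on-Graph*, 2025), models saturation when the source is fixed (Guo et al., 2026), and tests whether augmentation induces multi-hop composition (Karmim et al., 2026). We bound what any choice of synthetic relations can achieve in the graph model.

**Shortcut sets.** A set of true synthetic relations is known in graph algorithms as a shortcut set. Thorup (1992) conjectured that doubling the number of edges can always make the diameter polylogarithmic. The closest result to ours is the refutation by Hesse (2003): some graphs with $V^{1+\varepsilon}$ edges need $\Omega(V^{2-\varepsilon})$ shortcuts to bring the diameter below $V^{\delta(\varepsilon)}$. Abboud et al. (2018) give another proof.

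Subsequent work improves the diameter bound at near-linear budgets (Huang and Pettie, 2018; Bodwin and Hoppenworth, 2023; Hoppenworth et al., 2025) and allows auxiliary vertices (Bernstein et al., 2026). These are bounds on the worst pair. As Bernstein et al. (2025, Remark 2.3) observe, the standard constructions control only a designated set of critical pairs.

Guarantees for most pairs have been studied for undirected spanners, where they permit much sparser solutions (Chan et al., 2006). To our knowledge, Theorem 1 is the first shortcut lower bound with near-quadratic size and polynomial distance that holds for a constant fraction of all pairs.

**Induced matchings.** We use three known ingredients: the sphere argument of Behrend (1946), Hesse's device of moving several coordinates in turn, and the nearly complete unions of induced matchings of Alon, Moitra and Sudakov (2012), who build on Fox and Loh (2012). The new ingredient is a way of chaining the matchings so that each coordinate verifies the next (§2.2).

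## 2 Our construction

We first define the learning problem (§2.1) and then build the hard corpus (§2.2).

### 2.1 Problem setup

**Source corpus.** A source corpus is a directed graph $G$ on $V$ entities. Its *closure* $\mathrm{cl}(G)$ consists of the pairs $(u,v)$ with $u\ne v$ such that $v$ is reachable from $u$. The *plateau* is
$$C(G)=\frac{|\mathrm{cl}(G)|}{V(V-1)}.$$

**Synthetic corpus.** A synthetic corpus is any set $H\subseteq\mathrm{cl}(G)$. It may be chosen with full knowledge of $G$ and unlimited computation.

**Evaluation with $h$ reasoning steps.** The student memorizes $G\cup H$ and can chain up to $h$ relations. Its accuracy is
$$\mathsf{Acc}_h(G,H)=\frac{|\{(u,v):u\neq v,\ \mathrm{dist}_{G\cup H}(u,v)\le h\}|}{V(V-1)}\le C(G).$$

A round of EntiGraph samples a uniform pair $(u,v)$. If $v$ is reachable from $u$, the round adds $(u,z)$ for every $z\ne u$ on a shortest path to $v$. For this choice of $H$, the expectation of $\mathsf{Acc}_1$ is the link density of Yang et al.

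### 2.2 The relay graph

We call our construction the *relay graph*. Its parameters are a fixed integer $k\ge2$ and a large integer $D$. Set
$$Q=16^D,\qquad d=k+4,\qquad \ell=\lfloor Q^{1/d}\rfloor-1,\qquad L=k(\ell+1).$$

**Step 1: Color almost all pairs of symbols.** We use the following form of the Alon–Moitra–Sudakov construction. Appendix A proves both this lemma and the next.

**Lemma 1.** *There are an alphabet $U$ of size $Q^k$, a set $K\subseteq U\times U$, and a coloring $c$ of $K$ with at most $Q^{k+1}$ colors such that:*

1. $|K|\ge\big(1-2e^{-2D/16^{4k}}\big)|U|^2$.
2. *If $(x,y),(x,y'),(x',y)\in K$ and $c(x,y')=c(x',y)$, then $x'=x$ and $y'=y$.*

Taking $x'=x$ or $y'=y$ in part 2 shows that the color of a pair, together with either symbol, determines the other symbol.

**Step 2: Turn colors into velocities.**

**Lemma 2** (Behrend). *If $Q\ge d$, there is a set $S\subseteq\{0,\dots,Q-1\}^d$ with $|S|\ge Q^{k+1}$ and the following property. If $v,v_1,\dots,v_\ell\in S$ and $v_1+\dots+v_\ell=\ell v$, then every $v_i$ equals $v$.*

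Identify the colors with distinct elements of $S$. Identify the symbols of $U$ with distinct points of $\{0,\dots,Q-1\}^d$ in an arbitrary way. Let $B=\{0,\dots,(\ell+1)Q-1\}^d$.

**Step 3: Build a layered core.** The core has layers $0,\dots,L$, each a copy of $B^{k+1}$. We view a vertex as a list of *registers* $(w_0,\dots,w_k)$.

The $L$ steps between layers form $\ell+1$ sweeps of $k$ steps each. Step $j$ of sweep $i$ leads into layer $(i-1)k+j$. Its edges are all transitions of the following form whose result lies in $B^{k+1}$. Registers that are not mentioned stay unchanged.

- **Launch ($i=1$).** Choose $y'$ with $(w_j,y')\in K$, and add $c(w_j,y')$ to $w_{j-1}$.
- **Drift ($2\le i\le\ell$).** Add any element of $S$ to $w_{j-1}$.
- **Decode ($i=\ell+1$).** Let $a=0$ if $j=1$, and let $a=w_k$ otherwise. Choose $(x',y')\in K$ with $w_{j-1}=a+\ell\,c(x',y')$. Overwrite $w_{j-1}$ with $y'$. Overwrite $w_k$ with $x'$ if $j<k$, and with $0$ if $j=k$.

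For $\mathbf x,\mathbf y\in U^k$, let $\mathrm{start}(\mathbf x)$ be the vertex $(0,x_1,\dots,x_k)$ of layer $0$. Let $\mathrm{end}(\mathbf y)$ be the vertex $(y_1,\dots,y_k,0)$ of layer $L$. There are $N=Q^{k^2}$ vertices of each kind. Call $(\mathbf x,\mathbf y)$ *good* if $(x_j,y_j)\in K$ for every $j$.

**Step 4: Reduce degrees and replicate endpoints.** Replace each core vertex by a directed path, called its *block*. In order, the block has one port for each incoming edge, a central vertex, and one port for each outgoing edge. Each core edge becomes an edge between its two ports, called a *link*. Let $V_0$ be the number of vertices so far.

Given a target size $V\geq V_0$, put $R=\lfloor (V-V_0)/(2N)\rfloor$. Lengthen the block of each $\mathrm{start}(\mathbf x)$ by $R$ vertices at its front, called *heads*. Lengthen the block of each $\mathrm{end}(\mathbf y)$ by $R$ vertices at its back, called *tails*. Add isolated vertices to reach size $V$. This is the relay graph.

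## 3 Theoretical analysis of worst-case scaling

### 3.1 Lower bounds

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon^3/10^4$. There is $\kappa>0$ such that, for every sufficiently large $V$, some acyclic source graph $G$ on $V$ entities has the following properties.*

1. *Every vertex meets at most three edges, and every directed path has at most $V^\varepsilon$ vertices.*
2. $|C(G)-1/4|\le V^{-\kappa}$.
3. *For every $H\subseteq\mathrm{cl}(G)$ and every $h\le V^\delta$,*
$$\mathsf{Acc}_h(G,H)\le\frac{|H|}{V^{2-\varepsilon}}+V^{-\kappa}.$$

**Sketch of derivation.** The full proof is in Appendix B. For a good pair, put $x_0=0$. On the intended path, register $j-1$ starts at $x_{j-1}$ and moves with constant velocity $c(x_j,y_j)$.

The sphere argument forces straight motion, provided that the decoder knows where the register started. It knows this for register $0$, so it receives the velocity chosen at launch. By Lemma 1, this velocity and $y_1$ force the decoder to recover the true $x_1$. That is the starting point of register $1$, and the argument repeats.

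Thus almost every start is joined to almost every end by exactly one path. Any two distant vertices of that path identify its endpoints, so a long shortcut serves only one good pair. Meanwhile, a vertex stores only $k+1$ registers, although a good pair has $2k$ symbols. This is what brings the exponent close to $2$.

**Consequence for EntiGraph.** Consider any algorithm that chooses one path per round, possibly adaptively, and outputs true relations among the vertices of that path. On the graph of Theorem 1, $t$ rounds produce at most $tV^{2\varepsilon}$ relations. Hence, for $h\le V^\delta$,
$$\mathsf{Acc}_h\le t/V^{2-3\varepsilon}+V^{-\kappa}.$$
Conversely, EntiGraph learns a deducible pair whenever it samples that pair. On every graph it therefore achieves
$$\mathbb E\,\mathsf{Acc}_1\ge C(G)\big(1-e^{-t/(V(V-1))}\big).$$
Since $\varepsilon$ is arbitrary, better pair selection, better paths and $V^{o(1)}$ reasoning steps cannot together improve the worst-case exponent.

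**Arbitrary documents and students.** Theorem 1 assumes that synthetic data consists of true relations and that reasoning consists of chaining. Both assumptions can be dropped if the facts have content that cannot be guessed.

Give every edge of $G$ an independent uniform bit. A *query* is a uniformly random pair of distinct entities joined by exactly one path. Its answer is the parity of the bits on that path.

A *library* consists of documents $1,\dots,m$. Document $i$ is an arbitrary, possibly randomized, function of the bits on an edge set $F_i$. The sets $F_i$ may depend on $G$, but are fixed before the bits are drawn. The student knows $G$, sees the query, adaptively reads at most $h$ documents, and answers using any computation.

**Theorem 2.** *The graph and the constant $\kappa$ in Theorem 1 can be chosen so that, for every library and every $h\le V^\delta$, every student satisfies*
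$$\mathbb P[\text{correct answer}]\le\frac12+\frac{1}{V^{2-\varepsilon}}\sum_{i=1}^m\binom{|F_i|}{2}+V^{-\kappa}.$$

The proof is in Appendix C. Documents may discuss many entities, introduce new concepts, or contain errors. Single source facts contribute nothing to the sum, so the student may also spend its $h$ reads on the source itself.

### 3.2 Upper bounds and sharpness

The next theorem shows that the constant $1/4$ cannot be raised and that $V^{2-\varepsilon}$ cannot be replaced by a constant multiple of $V^2$. Its proof, in Appendix D, uses standard tools.

**Theorem 3.** *Let $G$ be any directed graph on $V\geq2$ entities.*

1. *For every integer $r\ge2$, some $H\subseteq\mathrm{cl}(G)$ with $|H|\le2rV$ satisfies*
$$\mathsf{Acc}_2(G,H)\ge C(G)-\frac14-O\Big(\frac{\log r}{r}+\frac1V\Big).$$
2. *If $\eta>0$ and $V$ is sufficiently large in terms of $\eta$, some $H\subseteq\mathrm{cl}(G)$ with $|H|\le\eta V^2$ satisfies $\mathsf{Acc}_3(G,H)=C(G)$.*

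**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Suppose that $m/V\to\infty$, $m=o(V^{2-\varepsilon})$, and $2\le h\le V^{\varepsilon^3/10^4}$. Then, with $G$ ranging over directed graphs on $V$ entities,*
$$\lim_{V\to\infty}\ \max_G\ \min_{H\subseteq\mathrm{cl}(G),\,|H|\le m}\big(C(G)-\mathsf{Acc}_h(G,H)\big)=\frac14.$$

*Proof.* Theorem 1 gives the lower bound. Theorem 3(1) with $r=\lfloor m/(2V)\rfloor$ gives the upper bound. ∎

**Qualitative description.** Across this range, the worst-case scaling curve is flat. A barely superlinear corpus and two reasoning steps already guarantee a shortfall of at most $1/4+o(1)$. Raising the budget to $o(V^{2-\varepsilon})$ and the number of steps to $V^\delta$ does not improve that guarantee.

## 4 Discussion

### 4.1 Limitations

These results concern a combinatorial model and make no claim about the training dynamics of neural networks. The relay graph is designed to be hard, and natural corpora may behave more like the easy random graph. The exponents $\delta$ and $\kappa$ are small, so the bounds are asymptotic.

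The restrictions in Theorem 2 are necessary. A document that depends on every source bit could store the entire corpus. A student with enough reads could follow the path edge by edge.

### 4.2 Future directions

**The exchange rate between data and reasoning.** Kogan and Parter (2022) show that $\widetilde O(V^2/h^3+V)$ shortcuts bring every reachable pair within $O(h)$ steps. The best exponent $\delta$ in Theorem 1 therefore lies between $\varepsilon^3/10^4$ and $\varepsilon/3$. We do not determine it.

**Recognizing easy corpora.** The proof of Theorem 3 shows that pairs with many intermediate entities are cheap to teach. Measuring how common such pairs are in real documents could indicate when a small synthetic corpus is enough.

### 4.3 Conclusion

On the random corpus used to analyze EntiGraph, a second reasoning step reduces the data requirement from nearly quadratic to linear. On the relay graph, which is equally sparse, a small polynomial number of steps leaves the requirement nearly quadratic for almost every deducible pair. In this model, a polynomial improvement on EntiGraph must therefore rely on structure in the corpus or on polynomially long reasoning.

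## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We follow Alon, Moitra and Sudakov (2012, §2.1). Let $q=16^k$ and $U=\{1,\dots,q\}^D$, so that $|U|=Q^k$. Let $\mu$ be the mean of $\|x-y\|^2$ for independent uniform $x,y\in U$. Define
$$K=\big\{(x,y):\big|\|x-y\|^2-\mu\big|\le D\big\}.$$
The squared distance is a sum of $D$ independent terms in $[0,q^2]$. Hoeffding's inequality gives part 1.

The number of $z\in\mathbb Z^D$ with $\|z\|^2\le2D$ is at most
$$\sum_{z\in\mathbb Z^D}e^{(2D-\|z\|^2)/4}\le\big(e^{1/2}(1+2\sqrt\pi)\big)^D<8^D.$$
Greedy coloring therefore gives a map $\chi$ from $U$ to $8^D$ labels under which distinct points at squared distance at most $2D$ have different labels. Set $c(x,y)=(x+y,\chi(x))$. This uses at most $(2q)^D8^D=Q^{k+1}$ colors.

Under the hypothesis of part 2, we have $x+y'=x'+y$. The vectors $x-y'$ and $x'-y$ then have sum $2(x-y)$ and difference $2(x-x')$. By the parallelogram law,
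$$\|x-x'\|^2=\tfrac12\|x-y'\|^2+\tfrac12\|x'-y\|^2-\|x-y\|^2\le(\mu+D)-(\mu-D)=2D.$$
Since $\chi(x)=\chi(x')$, it follows that $x=x'$, and hence $y=y'$. ∎

*Proof of Lemma 2.* The squared norm takes at most $dQ^2$ values on $\{0,\dots,Q-1\}^d$. Some value $\rho$ is therefore taken on a set $S$ of at least $Q^{d-2}/d\ge Q^{k+1}$ points. If $v_1+\dots+v_\ell=\ell v$ with all vectors in $S$, then
$$\sum_i\|v_i-v\|^2=2\ell\rho-2\langle\ell v,v\rangle=0.\qquad∎$$

## B Proof of Theorem 1

We first analyze the core, then choose the parameters, and finally count the pairs that the student can answer.

**Canonical paths.** Fix a good pair $(\mathbf x,\mathbf y)$. Write $x_0=0$ and $\gamma_j=c(x_j,y_j)$. Its *canonical path* starts at $\mathrm{start}(\mathbf x)$, adds $\gamma_j$ at step $j$ of each of the first $\ell$ sweeps, and chooses $(x_j,y_j)$ at decoding step $j$.

We check that this is a path of the core. At launch step $j$, register $j$ still holds $x_j$, so adding $\gamma_j$ is allowed. After $i\le\ell$ additions, register $j-1$ holds
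$$x_{j-1}+i\gamma_j\in B.\tag{1}$$
At decoding step $j$ we have $a=x_{j-1}$, so the decoding equation holds. The path finishes at $\mathrm{end}(\mathbf y)$.

**Lemma 3.** *If $(\mathbf x,\mathbf y)$ is good, its canonical path is the only core path from $\mathrm{start}(\mathbf x)$ to $\mathrm{end}(\mathbf y)$.*

*Proof.* Take any such path. Let $v_{j,1},\dots,v_{j,\ell}\in S$ be the vectors that it adds to register $j-1$. Register $j$ holds $x_j$ at launch step $j$, so $v_{j,1}=c(x_j,y_j')$ for some $(x_j,y_j')\in K$.

Register $j-1$ does not change after decoding step $j$. The pair chosen at that step therefore has the form $(x_j',y_j)\in K$. With $x_0'=0$, the decoding equation reads
$$x_{j-1}+v_{j,1}+\dots+v_{j,\ell}=x_{j-1}'+\ell\,c(x_j',y_j).$$

Suppose that $x_{j-1}'=x_{j-1}$, which is true for $j=1$. By Lemma 2, $v_{j,i}=c(x_j',y_j)$ for every $i$. In particular,
$$c(x_j,y_j')=c(x_j',y_j).$$
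Since $(x_j,y_j)\in K$, Lemma 1(2) gives $x_j'=x_j$. Hence $v_{j,i}=\gamma_j$ for every $i$. By induction on $j$, the path is canonical. ∎

**Lemma 4.** *Two core vertices whose layers differ by at least $2k$ lie together on the canonical path of at most one good pair.*

*Proof.* Let $w$ and $w'$ lie on the canonical path of $(\mathbf x,\mathbf y)$, in layers $\alpha$ and $\alpha'\ge\alpha+2k$. We recover $(\mathbf x,\mathbf y)$ from these two vertices.

The layer of a vertex determines how many additions each register has received and whether it has been decoded. We have $\alpha\le L-2k=k(\ell-1)$, so no decoding has occurred at $w$. Also $\alpha+k\le\min(\alpha',k\ell)$, so each of the registers $0,\dots,k-1$ receives an addition between $w$ and $w'$.

Assume that $x_{j-1}$ has been recovered, starting from $x_0=0$. We recover $x_j$ and $y_j$.

*Case 1: register $j-1$ has not been decoded at $w'$.* Then $w_{j-1}$ and $w'_{j-1}$ are values of (1) for two different known values of $i$, so they determine $\gamma_j$. If $j<k$, register $j$ has not been decoded either, and its two values likewise determine its starting point $x_j$. If $j=k$, then $x_k=w_k$. Finally, $x_j$ and $\gamma_j$ determine $y_j$.

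*Case 2: register $j-1$ has been decoded at $w'$.* Then $y_j=w'_{j-1}$. If $\alpha<j$, register $j$ is untouched at $w$, so $x_j=w_j$. If $\alpha\ge j$, then $w_{j-1}=x_{j-1}+i\gamma_j$ for a known $i\ge1$. This determines $\gamma_j$, which together with $y_j$ determines $x_j$.

Induction on $j$ completes the proof. ∎

**Parameters.** Let $k=\lceil16/\varepsilon\rceil$. Given $V$, choose the largest $D$ with $Q^{d^2+1}\le V$. Then $V=\Theta(Q^{d^2+1})$. Here and below, implied constants depend only on $\varepsilon$, and $V$ is sufficiently large.

We have $|B|=(\ell+1)^dQ^d\le Q^{k+5}$. Each step changes at most two specified registers, so all core in-degrees and out-degrees are at most $|B|^2$. Since $3(L+1)\le Q$,
$$V_0\le(L+1)|B|^{k+1}(2|B|^2+1)\le Q^{(k+5)(k+3)+1}=Q^{d^2}\le V/Q.$$
As $N\le V_0$, it follows that
$$(1-3/Q)V\le2RN\le V.\tag{2}$$

Next, $V/N=\Theta(Q^{8k+17})$, while $\varepsilon(d^2+1)\ge\varepsilon k(k+8)\ge16k+128$. Therefore $(V/N)^2\le V^\varepsilon$, that is,
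$$N^2\ge V^{2-\varepsilon}.\tag{3}$$

Finally, $d\le21/\varepsilon$ gives $d(d^2+1)<10^4/\varepsilon^3$. Since $\ell=\Theta\big(V^{1/(d(d^2+1))}\big)$, we obtain
$$2kV^\delta<k(\ell+1)=L.\tag{4}$$

**Part 1.** The relay graph $G$ is acyclic, because blocks are paths and links increase the layer. Each vertex meets at most two edges of its block and at most one link. A directed path visits at most $L+1$ blocks, so its number of vertices is at most
$$2R+(L+1)(2|B|^2+1)\le V/N+Q^{2k+11}\le V^\varepsilon.$$

**Part 2.** Call $(u,v)$ *hard* if $u$ is a head of $\mathrm{start}(\mathbf x)$ and $v$ is a tail of $\mathrm{end}(\mathbf y)$ for a good pair $(\mathbf x,\mathbf y)$. Each good pair gives $R^2$ hard pairs.

In every block, all incoming ports precede all outgoing ports. Paths from a head to a tail thus correspond bijectively to core paths between their blocks. By Lemma 3, each hard pair is joined by exactly one path.

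By Lemma 1(1), the fraction of pairs $(\mathbf x,\mathbf y)$ that are not good is at most $2ke^{-2D/16^{4k}}$. Because $D=\Theta(\log V)$, there is $\kappa>0$ such that both this fraction and $1/Q$ are $O(V^{-2\kappa})$. By (2),
$$\#\{\text{hard pairs}\}=\big(\tfrac14-O(V^{-2\kappa})\big)V^2.\tag{5}$$

Every other pair in $\mathrm{cl}(G)$ is of one of three types.

- It involves one of the $V_0$ ports and central vertices. There are at most $2VV_0\le2V^2/Q$ such pairs.
- It consists of two heads or two tails, which must lie in the same block. There are at most $VR\le V^2/N\le V^2/Q$ such pairs.
- It consists of a head and a tail whose pair $(\mathbf x,\mathbf y)$ is not good. There are $O(V^{2-2\kappa})$ such pairs.

Consequently,
$$\#\{\text{pairs in }\mathrm{cl}(G)\text{ that are not hard}\}=O(V^{2-2\kappa}).\tag{6}$$
Equations (5) and (6) prove part 2.

**Part 3.** Suppose that a hard pair is joined by a chain of at most $h\le V^\delta$ relations from $G\cup H$. Replace each relation by a path of $G$. The result is a walk in an acyclic graph, so it is the unique path of that hard pair. Hence all vertices of the chain lie in blocks of the corresponding canonical path.

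The chain rises from layer $0$ to layer $L$. By (4), one of its relations rises by at least $2k$ layers. This relation belongs to $H$, since an edge of $G$ rises by at most one layer. By Lemma 4, the blocks of its two endpoints determine the good pair.

Thus at most $R^2|H|$ hard pairs are answered. By (2), (3) and (6),
$$\mathsf{Acc}_h(G,H)\le\frac{R^2|H|+O(V^{2-2\kappa})}{V(V-1)}\le\frac{|H|}{N^2}+V^{-\kappa}\le\frac{|H|}{V^{2-\varepsilon}}+V^{-\kappa}.\qquad∎$$

## C Proof of Theorem 2

Use the graph and parameters of Appendix B. Number the links of each canonical path $1,\dots,L$ by the layer that they enter. Say that document $i$ *spans* a good pair if $F_i$ contains two links of its canonical path whose numbers differ by at least $2k$.

By Lemma 4, two such links determine the good pair. Document $i$ therefore spans at most $\binom{|F_i|}2$ good pairs. Write $W=\sum_i\binom{|F_i|}2$.

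Fix a hard query whose good pair is spanned by no document. Each $F_i$ contains at most $2k$ links of its path. By (4), any $h$ documents together omit at least one of the $L$ links.

Fix all internal randomness of the library and the student. For an assignment $b$ of the edge bits, let $e(b)$ be the first link of the path that is omitted by every document the student reads. Flipping the bit on $e(b)$ changes none of these documents. The student then makes the same reads and gives the same output, and the first omitted link is again $e(b)$.

This flip is therefore an involution on assignments that preserves the output and reverses the correct answer. The student answers this query correctly with probability exactly $1/2$.

By (6), at most $R^2W+O(V^{2-2\kappa})$ queries are not of this kind. By (5), there are at least $V^2/5$ queries in total. Using $R\le V/(2N)$ and (3), the success probability is at most
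$$\frac12+\frac12\cdot\frac{R^2W+O(V^{2-2\kappa})}{V^2/5}\le\frac12+\frac{W}{V^{2-\varepsilon}}+V^{-\kappa}.\qquad∎$$

## D Proof of Theorem 3

Write $u\preceq v$ if $u=v$ or $(u,v)\in\mathrm{cl}(G)$. For $(u,v)\in\mathrm{cl}(G)$, define the interval $I(u,v)=\{z:u\preceq z\preceq v\}$. Given $\beta>0$, call the pair *thick* if $|I(u,v)|\ge\beta V$, and *thin* otherwise.

**Thick pairs.** Sample $r$ independent uniform entities, and teach every pair of $\mathrm{cl}(G)$ that involves one of them. This uses at most $2rV$ relations. A pair is within two steps whenever its interval contains a sampled entity. A thick interval is missed with probability at most $e^{-\beta r}$. Hence some choice of entities leaves at most $e^{-\beta r}V^2$ thick pairs unanswered.

**Part 1.** Let $T$ be the undirected graph formed by the thin pairs, and let $M$ be its number of edges. If both $(u,v)$ and $(v,u)$ lie in the closure, both intervals equal the strongly connected component of $u$. Each edge of $T$ therefore has a well-defined interval of size below $\beta V$. For the same reason, there are at most $M+\beta V^2$ ordered thin pairs.

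The vertices of a triangle in $T$ are pairwise comparable, so they can be ordered as $u\preceq z\preceq v$. The triangle is then specified by the edge $\{u,v\}$ and an element of its interval. Thus $T$ has at most $M\beta V$ triangles.

On the other hand, the classical count of Goodman (1959) shows that the number of triangles is at least
$$\frac13\sum_{\{u,v\}\in T}(\deg u+\deg v-V)\ge\frac13\Big(\frac{4M^2}{V}-MV\Big),$$
where the inequality is Cauchy–Schwarz. Comparing the two bounds gives $M\le(1+3\beta)V^2/4$.

In total, at most $(1/4+2\beta+e^{-\beta r})V^2$ deducible pairs are unanswered. Taking $\beta=(\log r)/r$ proves part 1.

**Part 2.** We use the triangle removal lemma (Ruzsa and Szemerédi, 1978). It states that for every $\eta'>0$ there is $\beta'>0$ such that every $n$-vertex graph with at most $\beta'n^3$ triangles can be made triangle-free by deleting at most $\eta'n^2$ edges. Kosowski et al. (2019) use the same Ruzsa–Szemerédi phenomenon for hub labelings.

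Form a tripartite graph on three copies of the entities, with subscripts indicating the copy. Join $u_1$ to $z_2$ when $(u,z)\in\mathrm{cl}(G)$. Join $z_2$ to $v_3$ when $(z,v)\in\mathrm{cl}(G)$. Join $u_1$ to $v_3$ when $(u,v)$ is thin.

This graph has at most $\beta V^3$ triangles. If $\beta$ is small enough in terms of $\eta$, deleting at most $\eta V^2/3$ edges destroys all of them. Let $H_0\subseteq\mathrm{cl}(G)$ consist of the pairs corresponding to the deleted edges.

Take a thin pair $(u,v)\notin G\cup H_0$ and a simple path $u=z^0,z^1,\dots,z^s=v$ in $G$. Let $i\in\{1,\dots,s-1\}$ be the largest index with $(u,z^i)\in G\cup H_0$. If $i=s-1$, the pair is within two steps.

Otherwise, $(u,z^{i+1},v)$ gives a triangle of the tripartite graph. Neither $(u,v)$ nor $(u,z^{i+1})$ lies in $H_0$, so $(z^{i+1},v)\in H_0$. Then $u,z^i,z^{i+1},v$ is a three-step chain. Hence $H_0$ answers every thin pair.

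Finally, choose a constant $r$ with $e^{-\beta r}\le\eta/3$. Add the at most $2rV$ relations chosen for the thick pairs, and add every thick pair that is still unanswered. For large $V$, the total size is at most $\eta V^2$, and every deducible pair is within three steps. ∎
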